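\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand\ta{\hat{\theta}_{\mathrm{avg}}}
\newcommand\ts{\hat{\theta}_{\mathrm{shape}}}
\newcommand\tf{\hat{\theta}_{\mathrm{frac}}}

\begin{document}

\title{A Short Proof that the Copula Quadrant Estimators are Asymptotically Independent under Survival Clayton Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The copula quadrant similarity of Davidow and Matteson averages two estimators of a dependence parameter. One maximizes the conditional likelihood of the points in an upper quadrant, and the other matches the fraction of points that fall there. Their theorem concerns independent draws from a survival Clayton copula, with known margins, a fixed quadrant and an interior true parameter. It says that the standardized estimators converge jointly to independent standard normals. We give a short, self-contained proof. Rescaling the parameter by the mean score shows that each estimation error is a sample mean times a convergent factor, and the two sample means are uncorrelated. We do not condition on the number of points in the quadrant, and we cite no theorem on maximum likelihood.
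\end{abstract}

\section{Introduction}
Two anomaly detectors are largely redundant when they give their highest scores to the same observations. \citet{dm} measure this by fitting a survival Clayton copula on an upper quadrant $R_q=[q,1]^2$. They estimate its parameter twice, by $\ts$ from the positions of the points in $R_q$ and by $\tf$ from the number $N_q$ of those points, and then average.

The theorem that supports this average is in their Appendix. Suppose the observations are independent draws from the copula itself, $q\in(0,1)$ is fixed, and the true parameter $\theta_0$ is interior to the parameter range $[0,\theta_M]$. Then $\sqrt n(\ts-\theta_0)$ and $\sqrt n(\tf-\theta_0)$ converge jointly to independent, nondegenerate normal variables. Our purpose is to prove this as directly as possible.

\paragraph{Related Methods.}
The original proof, the only one we know for this model, has two layers. First it takes from general likelihood theory that $\ts$ is asymptotically normal for a nonrandom number of quadrant points. Then it conditions on $N_q$, splits the resulting binomial sum and bounds each part. General tools for the second layer are given by \citet{sethuraman}, \citet{bergman} and \citet{chenrao}. Another classical route factors the likelihood into a binomial part and a conditional part, whose scores are orthogonal. This factorization is familiar in population size estimation \citep{sanathanan,fewster}.

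Both routes rest on the asymptotics of the maximum likelihood estimator. These are usually obtained by proving consistency \citep{wald} and then expanding locally; see \citet{cramer} and \citet[Chapter 5]{vdv}. \citet{hp} merge the two steps for concave log-likelihoods, but the quadrant log-likelihood need not be concave. Regularity conditions for the untruncated Clayton family are checked by \citet{fp}.

\paragraph{Our Approach.}
We give each point outside $R_q$ a log-likelihood of zero, so that every sum has $n$ independent terms. We write the log-likelihood ratio exactly as a quadratic with a varying coefficient, and one identity shows that this coefficient has positive mean on the whole parameter range. Measuring the parameter in units of the mean score then leaves a parabola to be maximized.

Several ingredients are borrowed. The orthogonality used in the last step is the classical one just mentioned. Comparison with a parabola is standard \citep{hp,vdv}, as are quadratic lower bounds for a divergence on a compact parameter set \citep{ih}. \citet{geyer}, following Le Cam, obtains the sign of the curvature of an exactly quadratic log-likelihood from the fact that likelihood ratios have mean one.

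The contributions of this note are: (i) a proof of the theorem with no conditioning and no separate consistency argument, the latter being removed by the rescaling; (ii) a verification of the regularity of the quadrant model, which the original proof takes for granted; (iii) the same conclusion for the unbounded parameter range $[0,\infty)$.

\section{Copula Definitions}
\subsection{Survival Clayton Density and Quadrant Probability}
Fix $q\in(0,1)$. For $u\in(0,1)^2$ put $x=-\log(1-u_1)$ and $y=-\log(1-u_2)$, and let $b=-\log(1-q)$. A dot denotes a derivative in $\theta$. Define
\begin{equation}\label{eq:A}
L_\theta(x,y)=\log(e^{\theta x}+e^{\theta y}-1),\qquad
A_\theta=\frac{L_\theta}{\theta}=\int_0^1\dot L_{s\theta}\,ds .
\end{equation}
The integral extends $A_\theta$ smoothly to $\theta=0$, where $A_0=x+y$. The survival Clayton copula with parameter $\theta\ge0$ is the law of a pair $U$ with $P(U_1>u_1,U_2>u_2)=e^{-A_\theta(x,y)}$. Its margins are uniform. Its density $c_\theta$ and its quadrant probability $g(\theta)=\int_{R_q}c_\theta$ are given by
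\begin{equation}\label{eq:c}
\log c_\theta(u)=\log(1+\theta)+(1+\theta)(x+y)-(1+2\theta)A_\theta(x,y),
\qquad g(\theta)=e^{-A_\theta(b,b)} .
\end{equation}

\subsection{Quadrant Log-Likelihood}
Fix $0<\theta_0<\theta_M<\infty$. Expectations are taken under $c_{\theta_0}$, and $p=g(\theta_0)\in(0,1)$. Let $B$ be the indicator of $R_q$. The log-likelihood contribution of one point and its score are
\[
m_\theta=B\log\frac{c_\theta}{g(\theta)},\qquad \psi=\dot m_{\theta_0}.
\]
The next lemma contains all that we use about the Clayton family.

\begin{lemma}\label{lem:model}
\textup{(a)} $\dot g>0$ on $[0,\infty)$.

\textup{(b)} The first three $\theta$-derivatives of $m_\theta(u)$ are bounded in absolute value on $[0,\theta_M]$ by a function $H(u)$ with $EH^2<\infty$.

\textup{(c)} Neither $\psi$ nor any $m_\theta-m_{\theta_0}$ with $\theta\ne\theta_0$ is almost surely zero.
\end{lemma}

\begin{proof}
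(a) We have $A_\theta(b,b)=\int_0^1 2b\,(2-e^{-s\theta b})^{-1}ds$, and for $s>0$ the integrand has a negative $\theta$-derivative.

(b) For $j\ge1$ let $r_j=(x^je^{\theta x}+y^je^{\theta y})e^{-L_\theta}$. Since $L_\theta\ge\theta\max(x,y)$, we have $0\le r_j\le(x+y)^j$. Also $\dot L_\theta=r_1$ and $\dot r_j=r_{j+1}-r_1r_j$. So $\partial_\theta^kL_\theta$ is a fixed linear combination of products of $r_j$'s whose indices sum to $k$, and it is bounded by $C_k(x+y)^k$. By \eqref{eq:A}, $|\partial_\theta^kA_\theta|\le C_{k+1}(x+y)^{k+1}$. By \eqref{eq:c} we may take $H=C(1+x+y)^4$, with $C$ depending on $q$ and $\theta_M$. This is square integrable because $x$ and $y$ each have the standard exponential law.

(c) Fix $y>b$ and let $x\to\infty$. Then $A_\theta/x\to1$ for each $\theta\ge0$. Also $\dot L_{\theta_0}/x\to1$, so $\dot A_{\theta_0}/x=(\dot L_{\theta_0}-A_{\theta_0})/(\theta_0x)\to0$. Hence \eqref{eq:c} gives $m_\theta/x\to-\theta$ and $\psi/x\to-1$. Each function in (c) is therefore nonzero somewhere in the interior of $R_q$, where it is continuous and $c_{\theta_0}>0$.
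\end{proof}

\section{Methodology}
Take independent draws from $c_{\theta_0}$. A bar denotes the average of a function over the first $n$ draws, so that $\bar B=N_q/n$. The estimators of \citet{dm} are
\[
\tf=g^{-1}(\bar B),\qquad
\ts\in\operatorname*{argmax}_{0\le\theta\le\theta_M}\bar m_\theta,\qquad
\ta=\tfrac12(\tf+\ts).
\]
Any measurable choice of maximizer is allowed. So is any convention for the estimators when $\bar B\notin(g(0),g(\theta_M))$, a case that includes $N_q=0$. Almost surely this case occurs for only finitely many $n$, because $\bar B\to p$.

\subsection{The Fraction Estimator}
By Lemma \ref{lem:model}(a), $g^{-1}$ has derivative $1/\dot g(\theta_0)$ at $p$. Thus, almost surely,
\begin{equation}\label{eq:frac}
\tf-\theta_0=\Big(\frac1{\dot g(\theta_0)}+o(1)\Big)(\bar B-p).
\end{equation}

\subsection{The Shape Estimator}
The shape estimator satisfies a relation of the same form. Put $J_0=-E\ddot m_{\theta_0}$.

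\begin{lemma}\label{lem:shape}
We have $E\psi=0$ and $J_0\ge E\psi^2>0$. Almost surely,
\begin{equation}\label{eq:shape}
\ts-\theta_0=\Big(\frac1{J_0}+o(1)\Big)\bar\psi .
\end{equation}
\end{lemma}

\begin{proof}
For $h\in K=[-\theta_0,\theta_M-\theta_0]$, Taylor's formula gives
\[
d_h:=m_{\theta_0+h}-m_{\theta_0}=h\psi-\tfrac12h^2Q_h,\qquad
Q_h=-2\int_0^1(1-s)\,\ddot m_{\theta_0+sh}\,ds .
\]
By Lemma \ref{lem:model}(b), $|Q_h|\le H$ and $|Q_h-Q_k|\le H|h-k|$. So $J_h=EQ_h$ is continuous on $K$, and at $h=0$ it agrees with $J_0$ above.

\emph{Positivity.} Splitting the expectation at $R_q$ gives
$Ee^{d_h}=(1-p)+p\int_{R_q}c_{\theta_0+h}/g(\theta_0+h)=1$. Therefore
\begin{equation}\label{eq:key}
\tfrac12h^2J_h-hE\psi=E\big(e^{d_h}-1-d_h\big)\ge0 .
\end{equation}
Dividing by $|h|$ and letting $h\to0$ from each side gives $E\psi=0$. For $h\neq0$ the inequality is strict by Lemma \ref{lem:model}(c), so $J_h>0$. Dividing by $h^2$ and applying Fatou's lemma gives $J_0\ge E\psi^2$, which is also positive by Lemma \ref{lem:model}(c). Hence we may fix $\kappa$ with $0<\kappa<\min_{h\in K}J_h$.

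\emph{Rescaling.} By the strong law, almost surely $\bar\psi\to0$, $\bar H\to EH$, and $\bar Q_h\to J_h$ for all rational $h\in K$. Fix such a sample path. Since $\bar Q_h$ is $\bar H$-Lipschitz in $h$, it converges to $J_h$ uniformly on $K$. In particular $\bar Q_h\ge\kappa$ on $K$ for large $n$.

Now $\ts-\theta_0$ maximizes $h\bar\psi-\frac12h^2\bar Q_h$ over $K$. If $\bar\psi=0$, the only maximizer is $0$, as \eqref{eq:shape} requires. Otherwise substitute $h=t\bar\psi$ and divide by $(\bar\psi)^2$. This shows that the ratio $t_n=(\ts-\theta_0)/\bar\psi$ maximizes
\[
G_n(t)=t-\tfrac12t^2\,\bar Q_{t\bar\psi}\qquad\text{over }\{t:t\bar\psi\in K\}.
\]
For large $n$ this domain contains $[0,2/\kappa]$. Outside that interval $G_n<0=G_n(0)$, so $t_n$ lies inside it. On the interval, $G_n$ converges uniformly to the parabola $t-\frac12J_0t^2$, whose unique maximizer is $1/J_0\in[0,2/\kappa]$. Hence $t_n\to1/J_0$.
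\end{proof}

\section{Asymptotic Independence}
Define positive constants $\sigma_s$ and $\sigma_f$ by $\sigma_s^2=E\psi^2/J_0^2$ and $\sigma_f^2=p(1-p)/\dot g(\theta_0)^2$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[\citealp{dm}]
Fix $q\in(0,1)$ and $\theta_0\in(0,\theta_M)$, and let the observations be independent draws from the survival Clayton copula with parameter $\theta_0$. Then for all real $v$ and $w$, as $n\to\infty$,
\[
P\bigg(\frac{\sqrt n(\ts-\theta_0)}{\sigma_s}\le v,\ \frac{\sqrt n(\tf-\theta_0)}{\sigma_f}\le w\bigg)\longrightarrow\Phi(v)\Phi(w).
\]
\end{theorem}

\begin{proof}
The score vanishes off $R_q$, so $\psi B=\psi$ and $\operatorname{Cov}(\psi,B)=(1-p)E\psi=0$. By the bivariate central limit theorem, $\sqrt n(\bar\psi,\bar B-p)$ converges in law to a pair of independent centered normals with variances $E\psi^2$ and $p(1-p)$. Now apply \eqref{eq:frac}, \eqref{eq:shape} and Slutsky's lemma.
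\end{proof}

In words, a point contributes a score of mean zero whether or not it lands in the quadrant. So an excess of quadrant points moves $\tf$ but, to first order, pushes $\ts$ in neither direction.

\section{Discussion}
In the setting of the Theorem, \eqref{eq:frac} and \eqref{eq:shape} also show that both estimators are strongly consistent, and $\sqrt n(\ta-\theta_0)$ converges in law to $N(0,(\sigma_s^2+\sigma_f^2)/4)$. As in the original theorem, the margins are known, and we claim nothing for estimators computed from ranks. The $O(1/n)$ bias statements of \citet{dm} are separate from their theorem, and we neither use nor reprove them.

\textbf{Comparison with conditioning.}
The second layer of the original proof can itself be shortened. Let $F_k$ be the distribution function of the standardized estimator based on $k$ quadrant points. If $F_k\to\Phi$ is known, then $E|F_{N_q}(v)-\Phi(v)|\to0$ by bounded convergence, and it remains to exchange the normalization $\sqrt{N_q}$ for $\sqrt{np}$. But $F_k\to\Phi$ is the hard part of the theorem, and its usual proof already consists of a linear expansion and a central limit theorem. Carrying out those two steps on all $n$ points gives the joint limit for the cost of one covariance. The conditional law of the quadrant points, the random sample size and the change of normalization are then never needed.

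\textbf{Comparison with classical likelihood theory.}
A textbook proof by orthogonal scores needs facts like those in Lemma \ref{lem:model}. It then proves consistency of the global maximizer, differentiates twice under the integral sign to get the score and information identities, and expands the likelihood equation at a random point. Here the single identity \eqref{eq:key} supplies the centering of the score, the global separation of $\theta_0$ and the local curvature. The single substitution $h=t\bar\psi$ then supplies consistency, the rate and the linear expansion. Neither the likelihood equation nor the information equality is used.

\textbf{Comparison with convexity methods.}
The method of \citet{hp} would apply directly if $m_\theta(u)$ were concave in $\theta$. At $u=(q,q)$, however, $m_\theta=\log(1+\theta)+2b(1+\theta)-2L_\theta(b,b)$, so $\ddot m_0=4b^2-1$. This is positive at the level $q=0.75$ recommended by \citet{dm}. The proof of Lemma \ref{lem:shape} needs only the averaged curvature $J_h$ to be positive, and \eqref{eq:key} provides that.

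\appendix
\section*{Appendix}
\section{Unbounded Parameter Range}
The theorem of \citet{dm} uses a finite $\theta_M$, while their main text maximizes over the half-line. The Theorem also holds when $\ts$ maximizes $\bar m_\theta$ over $[0,\infty)$, with any convention when no maximizer exists.

Since $A_\theta\ge\max(x,y)$ and $g(\theta)\ge g(0)=e^{-2b}$, equation \eqref{eq:c} gives
\[
m_\theta\le\log(1+\theta)+x+2b-\theta B|x-y| .
\]
Here $Ex=1$, and $\delta=E(B|x-y|)$ is positive and finite. By the strong law, almost surely for all large $n$,
\[
\bar m_\theta\le\log(1+\theta)+2+2b-\theta\delta/2\qquad\text{for every }\theta\ge0 .
\]
The right side is negative beyond some nonrandom $T>\theta_0$, whereas $\bar m_0=2b\bar B\ge0$. So for large $n$ the maximizers over $[0,\infty)$ exist and are exactly the maximizers over $[0,T]$. The proof above now applies with $\theta_M=T$.

\end{document}
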